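\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\be}{\mathbf{e}}

\title{On the inner iterations of randomized primal-dual algorithms:\\
a convergence criterion and the role of geometric stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In imaging, the Stochastic Primal-Dual Hybrid Gradient method (SPDHG) is often run
with a proximity operator that is only approximated, by a few warm-started inner
iterations. We determine which of these schemes converge in the following setting.
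The regularizer is a convex quadratic plus a convex function of a linear operator,
the inner solver is the dual proximal gradient method, and the output and the next
warm start are convex combinations of the inner iterates, with i.i.d.\ weights that
do not depend on the iterates. For every proper sampling, we prove that the method
converges weakly almost surely on all such problems with a Karush--Kuhn--Tucker
point, under the usual step size condition, if and only if the mean weights satisfy
an explicit balance condition. When the last inner iterate is used, the condition
says that the number of inner iterations is geometrically distributed, with any
mean. Every other law, and every fixed number $K\ge2$ of FISTA steps, fails almost
surely on a strongly convex four-pixel total variation problem with a suitable
quadratic term. For strongly convex problems with smooth data terms, geometric
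stopping with an inertial inner step retains the linear rate of exact SPDHG, with
the primal convexity constant halved. Given bounds on the initial error, accuracy
$\varepsilon$ then costs one inner step per iteration plus $O(1/\varepsilon)$
further steps in expectation, with a constant independent of the sampling.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many reconstruction problems in imaging lead to the convex model
\begin{equation}\label{min}
 \min_{x\in X}\ \sum_{i=1}^n f_i(A_ix)+g(x),\qquad g(x)=r(x)+h(Bx).
\end{equation}
Here $A_i:X\to Y_i$ and $B:X\to U$ are bounded linear operators between real
Hilbert spaces, $f_i$ and $h$ are convex, and $r$ is a convex quadratic. In parallel
Magnetic Resonance Imaging (MRI), each $A_i$ describes one coil and $h\circ B$ is
the total variation (TV).

The Stochastic Primal-Dual Hybrid Gradient method (SPDHG) of Chambolle et
al.~\cite{spdhg} is a randomized form of PDHG~\cite{cp} that touches only some of
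the data blocks in each iteration. Alacaoglu et al.~\cite{afc} proved that it
converges almost surely for serial sampling in finite dimensions. Guti\'errez,
Delplancke and Ehrhardt~\cite{gde} extended this to arbitrary samplings and to
Hilbert spaces, and compared samplings on MRI data.

These theorems assume that $\prox_{\tau g}$ is evaluated exactly in every iteration.
For TV it has no closed form, and smaller batches mean more evaluations per pass
through the data. The experiments in~\cite{gde} therefore replace it by warm-started
FISTA with a fixed number of steps per epoch; see also~\cite{pkp} on the cost of
such inner solvers. Two questions follow. Which inner loops preserve the convergence
of SPDHG? And does the gain from sampling survive once the inner steps are counted?

Several results on inexact proximity operators bear on the first question. Rasch and
Chambolle~\cite{rc} analyse PDHG with errors that are required to decay. Liu, Xu and
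Yin~\cite{lxy} allow a fixed number of inner steps in preconditioned PDHG, provided
that this number is large enough and that the subproblem and one of the functionals
are strongly convex. Closest to this paper is the work of Chen and Loris~\cite{cl},
which builds on the one-step method of Loris and Verhoeven~\cite{lv}. They prove that
the proximal gradient method converges with any fixed number of warm-started dual
steps if the inner primal iterates are averaged. For the same outer method with the
last inner iterate, Kowalski et al.~\cite{kmmr} treat one and infinitely many inner
steps. All of these results are sufficient conditions for deterministic methods.

We give a condition that is necessary and sufficient (Theorem~\ref{thm:main}). It
covers every i.i.d., non-adaptive way of stopping, averaging and warm-starting the
dual proximal gradient method, and it is the same for all proper samplings. For a
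loop that returns its last iterate, it reads:
\begin{quote}
\emph{SPDHG converges on all problems if and only if the number of inner iterations
is geometrically distributed.}
\end{quote}
Thus it is safe to stop with probability $1/100$ after each inner step, but not to
stop after exactly $100$ steps. When the condition fails, the iterates almost surely
have no limit on a strongly convex TV problem with four pixels, even though the step
size condition holds with an arbitrarily large margin. The same is true for any fixed
number $K\ge2$ of FISTA steps (Theorem~\ref{thm:div}). The quadratic $r$ in these
examples is specially constructed, and its Hessian is not a multiple of the identity.

We answer the second question for strongly convex $r$ and $f_i^*$
(Theorem~\ref{thm:rate}). With geometric stopping and an inertial inner step, the
linear rate of exact SPDHG persists, with the convexity constant of $r$ halved. With
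parameters tuned from bounds on the initial error, the expected inner work beyond one
step per iteration has a bound that does not depend on the sampling. Its order is
that of solving a single denoising problem.

Two ideas are borrowed for the positive results. The use of a geometric loop length
to make a last iterate behave like an average is due to Lei and Jordan~\cite{lj}, in
the context of variance reduction. Separating the cost of two operators by inner
errors that telescope is the principle of the sliding methods of Lan and
coauthors~\cite{lan,lo,loz}, from which we also take the inertial term.

\section{SPDHG with inner iterations}\label{sec:alg}

Let $Y=\prod_iY_i$, $(Ax)_i=A_ix$ and $f^*(y)=\sum_if_i^*(y_i)$. The sets
$\mathbb S^k\subset\{1,\dots,n\}$ of updated blocks are i.i.d.\ copies of a
\emph{proper} sampling $\mathbb S$, meaning that $p_i=\Prob(i\in\mathbb S)>0$ for
all $i$. Given step sizes $\tau,\sigma_i>0$, put $Q=\mathrm{diag}(p_i^{-1})$ and
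$S=\mathrm{diag}(\sigma_i)$. The step size operator of~\cite{gde} is
\[
 D=\tau\,QS^{1/2}\,\E(A_{\mathbb S}A_{\mathbb S}^*)\,S^{1/2}Q,
 \qquad A_{\mathbb S}^*y=\sum_{i\in\mathbb S}A_i^*y_i .
\]

\paragraph{Inner solvers.}
The point $\prox_{\tau g}(v)$ is usually computed through a dual variable
$u\in U$~\cite{fgp}. With $\mathsf x(u)=\prox_{\tau r}(v-\tau B^*u)$ and
$\check u_0=u_0$, the iterates for $j\ge1$ are
\begin{equation}\label{inner}
 u_j=\prox_{sh^*}\big(\check u_{j-1}+sB\mathsf x(\check u_{j-1})\big),\qquad
 x_j=\mathsf x(u_j),\qquad
 \check u_j=u_j+\beta_j(u_j-u_{j-1}),
\end{equation}
where $s>0$ and $s\tau\|B\|^2\le1$. The dual proximal gradient method, which we call
\emph{ISTA}, has $\beta_j=0$. \emph{FISTA}~\cite{fista} has
$\beta_j=(t_j-1)/t_{j+1}$, where $t_1=1$ and $t_{j+1}>1$ solves
$t_{j+1}^2-t_{j+1}=t_j^2$. Its momentum is reset at each call.

We also use an \emph{inertial solver} with a parameter $\kappa\ge0$:
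\begin{equation}\label{inertial}
\begin{gathered}
 \mathsf x_j(u)=\arg\min_x\Big\{r(x)+\langle Bx,u\rangle
   +\tfrac1{2\tau}\|x-v\|^2+\tfrac{\kappa}{2\tau}\|x-x_{j-1}\|^2\Big\},\\
 u_j=\prox_{sh^*}\big(u_{j-1}+sB\mathsf x_j(u_{j-1})\big),\qquad
 x_j=\mathsf x_j(u_j).
\end{gathered}
\end{equation}
It admits the larger steps $s\tau\|B\|^2\le1+\kappa$, and for $\kappa=0$ it is ISTA.

\paragraph{Inner rules.}
An \emph{inner rule} is a random pair $(a,w)$ of finitely supported probability
vectors on $\{1,2,\dots\}$. The weights $a$ form the output and the weights $w$ form
the next warm start. No uniform bound on the supports is assumed. A
\emph{last-iterate rule} puts all the mass of both vectors on one random index
$K\ge1$. In Algorithm~\ref{alg}, all draws are independent of each other and of the
past.

\begin{algorithm}[ht]
\caption{SPDHG with inner iterations}\label{alg}
\begin{algorithmic}
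\State Choose $x^0\in X$, $y^0\in Y$, $u^0\in U$ and set $\bar y^0=y^{-1}=y^0$.
\For{$k\ge0$}
 \State draw $(a,w)$ and $\mathbb S^k$
 \State run the inner solver with $v=x^k-\tau A^*\bar y^k$ from
        $(x_0,u_0)=(x^k,u^k)$
 \State $x^{k+1}=\sum_ja_jx_j$, \quad $u^{k+1}=\sum_jw_ju_j$
 \State $y_i^{k+1}=\prox_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^{k+1})$ for
        $i\in\mathbb S^k$, \quad $y_i^{k+1}=y_i^k$ for $i\notin\mathbb S^k$
 \State $\bar y^{k+1}=y^{k+1}+\theta Q(y^{k+1}-y^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

Exact SPDHG is a special case. Indeed, for $r=0$, $B=I$, $h=g$, $s=1/\tau$ and
$K=1$, Moreau's identity gives $x^{k+1}=\prox_{\tau g}(v)$.

\section{Convergence of SPDHG with inner iterations}\label{sec:main}

\begin{assumption}\label{assu}
Problem~\eqref{min} has the following properties.
\begin{enumerate}
\item The spaces $X,Y,U$ are separable real Hilbert spaces.
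\item The functionals $f_i,h$ are proper, convex and lower semicontinuous, and $r$
is a continuous quadratic with Hessian $R\succeq0$.
\item There is a Karush--Kuhn--Tucker (KKT) point $(\hat x,\hat y,\hat u)$, that is,
a zero of
\[
 \mathcal T(x,y,u)=\big(\nabla r(x)+A^*y+B^*u,\ \partial f^*(y)-Ax,\
 \partial h^*(u)-Bx\big).
\]
\end{enumerate}
\end{assumption}

At a KKT point, $(\hat x,\hat y)$ is a saddle point of
$g(x)+\langle Ax,y\rangle-f^*(y)$, so $\hat x$ solves~\eqref{min}. Further nonsmooth
terms, such as a positivity constraint, can be included by adding rows to $B$.

Write $\bar a_j=\E a_j$ and $\bar w_j=\E w_j$. We call a rule \emph{balanced} if
there is a number $q$ with
\begin{equation}\label{balance}
 \bar a_j=q\sum_{i\ge j}\bar w_i\qquad\text{for all }j\ge1 .
\end{equation}
In that case $q=\bar a_1\in(0,1]$.

\begin{theorem}[Convergence criterion]\label{thm:main}
Fix $n$, a proper sampling, step sizes $\tau,\sigma_i$ and an inner rule. Let
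$\theta=1$ and let the inner solver be ISTA. The following are equivalent.
\begin{enumerate}
\item[(a)] The rule is balanced.
\item[(b)] For every problem satisfying Assumption~\ref{assu} and $\|D\|<1$, every
$s>0$ with $s\tau\|B\|^2\le1$ and every initial point, $(x^k,y^k)$ converges weakly
to a saddle point almost surely (a.s.).
\end{enumerate}
A last-iterate rule is balanced exactly when $\Prob(K=j)=q(1-q)^{j-1}$ for some
$q\in(0,1]$. For these rules, (b) also holds for the inertial solver with any
$\kappa\ge0$ and $s\tau\|B\|^2\le1+\kappa$.
\end{theorem}

Applied to exact SPDHG, this recovers \cite[Theorem~1]{gde} without its hypothesis
that the proximity operators are weakly sequentially continuous. Necessity holds in
the following strong form, where $\nabla:\R^4\to\R^3$ is the forward difference
operator.

\begin{theorem}[Failure of convergence]\label{thm:div}
Fix $n$, a proper sampling, $\tau,\sigma_i>0$, $\theta\in[0,1]$ and $s>0$ with
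$s\tau\|\nabla\|^2\le1$. Suppose that the inner loop is either
\begin{enumerate}
\item[(i)] ISTA with a rule that is not balanced, or
\item[(ii)] FISTA with a last-iterate rule, where $K$ is bounded or geometric and
$\Prob(K\ge2)>0$.
\end{enumerate}
Then there is a problem satisfying Assumption~\ref{assu}, with $X=\R^4$,
$h(Bx)=\tau^{-1}\|\nabla x\|_1$, strongly convex quadratics $r,f_i$ and $\|D\|$ as
small as desired, on which $(x^k)$ a.s.\ has no limit. This holds for all initial
points in a neighbourhood of $(0,0,0)$.
\end{theorem}

\subsection{The balance condition}

For a last-iterate rule, \eqref{balance} reads $\Prob(K=j)=q\,\Prob(K\ge j)$, which
characterizes the geometric laws. If $K$ is fixed and the warm start is $u_K$, it
requires $\bar a_j=1/K$ for $j\le K$, which is the averaging of Chen and
Loris~\cite{cl}. In general, any warm start with $\sum_jj\bar w_j<\infty$ is
balanced by exactly one choice of mean output weights.

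We need an analytic form of the condition. The residual polynomials of~\eqref{inner}
are
\[
 P_0=1,\qquad P_1=z,\qquad P_{j+1}=z\big((1+\beta_j)P_j-\beta_jP_{j-1}\big).
\]
Put $\Pi_a=\sum_j\bar a_jP_j$ and $\Pi_w=\sum_j\bar w_jP_j$.

\begin{lemma}\label{lem:affine}
The functions $\Pi_a,\Pi_w$ are analytic near $[0,1)$. In cases (i) and (ii) of
Theorem~\ref{thm:div}, there are no numbers $q_0,q$ for which
\begin{equation}\label{gen}
 (1-z)\Pi_a(z)=(q_0+qz)\big(1-\Pi_w(z)\big)
\end{equation}
holds on a nonempty open subinterval of $(0,1)$.
\end{lemma}

\begin{proof}
For ISTA, $P_j=z^j$ and analyticity is clear. For FISTA, the matrix of the recursion
tends to $\left(\begin{smallmatrix}2z&-z\\1&0\end{smallmatrix}\right)$ as
$j\to\infty$. At $z_0\in[0,1)$ this limit has spectral radius $\sqrt{z_0}<1$. So for
large $j$ and complex $z$ near $z_0$, the recursion contracts in one fixed norm. The
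$P_j$ are therefore uniformly bounded near $z_0$, and both series converge uniformly
there.

Suppose that \eqref{gen} holds on an interval. Then it holds on $[0,1)$, and $z=0$
gives $q_0=0$. In case (i) we obtain $\Pi_a=q\sum_i\bar w_i(z+\dots+z^i)$, which
is~\eqref{balance}. In case (ii), $\Pi=\Pi_a=\Pi_w$ satisfies
\[
 \big(1-(1-q)z\big)\Pi(z)=qz .
\]
This is impossible for bounded $K$, since $\deg P_j=j$ and hence $\deg\Pi\ge2$. For
geometric $K$, note that $P_2=z^2$, $P_3=-\beta_2z^2+O(z^3)$ and $P_j=O(z^3)$ for
$j\ge4$. The coefficients of $z$ and $z^2$ give $q=\Prob(K=1)$ and
$\Prob(K=2)-\beta_2\Prob(K=3)=q(1-q)$. Hence $\beta_2\Prob(K=3)=0$, which is false.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Sufficiency rests on one inequality, stated here in a form that will also give
linear rates. Let $\E_k$ denote expectation conditional on iterations
$0,\dots,k-1$, and write $\|x\|_T^2=\langle Tx,x\rangle$. Suppose that
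$R\succeq\mu I$ and that $f_i^*$ is $\mu_i$-strongly convex, where $\mu,\mu_i\ge0$.
Define
\begin{gather*}
 M=s^{-1}I-\tau B\big((1+\kappa)I+\tau R\big)^{-1}B^*,\qquad
 \mathbf Y=\mathrm{diag}\big(p_i^{-1}(\sigma_i^{-1}+2\mu_i)\big),\\
 \zeta^k=A^*Q(y^k-y^{k-1}),\qquad \tilde x^k=x^k-\theta\tau\zeta^k,\qquad
 \tilde y_i^{k+1}=\prox_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^{k+1}).
\end{gather*}
Then $M\succeq0$ whenever $s\tau\|B\|^2\le1+\kappa$, and $v=\tilde x^k-\tau A^*y^k$.
As in~\cite{lv}, the fact that $\mathsf x_j$ is affine lets us
rewrite~\eqref{inertial} as
\begin{equation}\label{implicit}
 \frac{v-x_j}{\tau}+\kappa\,\frac{x_{j-1}-x_j}{\tau}=\nabla r(x_j)+B^*u_j,\qquad
 Bx_j+M(u_{j-1}-u_j)\in\partial h^*(u_j).
\end{equation}
We regard the inner sequence of iteration $k$ as defined for all $j$. It is
determined by the preceding iterations. Put
\[
 \delta_j^k=\tfrac1\tau\|x_j-\tilde x^k\|^2+\tfrac\kappa\tau\|x_j-x_{j-1}\|^2
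 +\|u_j-u_{j-1}\|_M^2 .
\]

\begin{proposition}\label{prop:descent}
Let Assumption~\ref{assu} hold. Use the solver~\eqref{inertial} with
$s\tau\|B\|^2\le1+\kappa$ and a balanced rule, with $a=w$ if $\kappa>0$. Let
$\theta\in(0,1]$ satisfy
\begin{equation}\label{theta}
 \theta\|D\|\le1,\qquad \theta\ge\frac{1+q\kappa}{1+q\kappa+2\mu\tau},\qquad
 \theta\ge\max_i\Big(1-\frac{2\mu_i\sigma_ip_i}{1+2\mu_i\sigma_i}\Big).
\end{equation}
For a KKT point, let
$V_k=\frac1\tau\|\tilde x^k-\hat x\|^2+\frac{q\kappa}\tau\|x^k-\hat x\|^2
+\theta\|y^k-\hat y\|_{\mathbf Y}^2$. Then
\begin{equation}\label{descent}
 \E_k\big(\theta^{-1}V_{k+1}+q\|u^{k+1}-\hat u\|_M^2\big)+\mathcal E_k
 \le V_k+q\|u^k-\hat u\|_M^2,
\end{equation}
where $\mathcal E_k=\sum_j\bar a_j\delta_j^k
+(1-\theta\|D\|)\,\E_k\|\tilde y^{k+1}-y^k\|_{S^{-1}}^2$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication from (b) to (a) is Theorem~\ref{thm:div}(i). For the converse and for
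the inertial solver, we follow the stochastic Fej\'er argument of~\cite{cpq}. Apply
Proposition~\ref{prop:descent} with $\theta=1$ and $\mu=\mu_i=0$. The nonnegative
supermartingale $V_k+q\|u^k-\hat u\|_M^2$ converges a.s., and
$\sum_k\E\mathcal E_k<\infty$. We have $\bar a_1>0$, and by convexity
$\E_k\|x^{k+1}-\tilde x^k\|^2\le\tau\mathcal E_k$. Hence, a.s.,
\[
 \delta_1^k\to0,\qquad x^{k+1}-\tilde x^k\to0,\qquad \tilde y^{k+1}-y^k\to0,
\]
and consequently $\tilde x^k-x^k\to0$.

Let $(x_1^k,u_1^k)$ be the first inner iterate of iteration $k$, and let
$\mathbf z^k=(x_1^k,\tilde y^{k+1},u_1^k)$. By~\eqref{implicit} and the definition of
$\tilde y^{k+1}$, the set $\mathcal T(\mathbf z^k)$ contains
\[
 \begin{pmatrix}
 \tau^{-1}(\tilde x^k-x_1^k)+\kappa\tau^{-1}(x^k-x_1^k)+A^*(\tilde y^{k+1}-y^k)\\
 S^{-1}(y^k-\tilde y^{k+1})+A(x^{k+1}-x_1^k)\\
 M(u^k-u_1^k)
 \end{pmatrix},
\]
which tends strongly to zero. The sequences $x_1^k$, $\tilde y^{k+1}$ and
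$\|u_1^k\|_M$ are bounded, and the first row shows that $B^*u_1^k$ is bounded. Since
$s^{-1}\|u\|^2\le\|u\|_M^2+\tau\|B^*u\|^2$, the sequence $\mathbf z^k$ is bounded.
The operator $\mathcal T$ is a subdifferential plus a bounded skew operator, so it is
maximally monotone. Its graph is therefore sequentially closed in the weak--strong
topology \cite[Proposition~20.38]{bc}. Thus every weak cluster point of
$(\mathbf z^k)$ is a KKT point.

Consider the seminorm given by
$\|(x,y,u)\|_\circ^2=\frac{1+q\kappa}\tau\|x\|^2+\|y\|_{\mathbf Y}^2+q\|u\|_M^2$. The
limits above show that $\|\mathbf z^k-\hat{\mathbf z}\|_\circ$ converges a.s.\ for
each KKT point $\hat{\mathbf z}$. Using a countable dense set of KKT points, we get
one event of probability one on which it converges for all of them. On this event,
let $\mathbf z',\mathbf z''$ be weak cluster points. The quantity
$\|\mathbf z^k-\mathbf z'\|_\circ^2-\|\mathbf z^k-\mathbf z''\|_\circ^2$ converges and
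is a continuous affine function of $\mathbf z^k$. Its limit therefore equals both
$\|\mathbf z'-\mathbf z''\|_\circ^2$ and $-\|\mathbf z'-\mathbf z''\|_\circ^2$. So all
cluster points have the same $x$ and $y$ components, and $(x^k,y^k)$ converges weakly
to a saddle point.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:div}}

The idea is as follows. On an ill-conditioned problem, SPDHG rotates slowly around
the solution with little damping. A warm-started dual variable lags behind this
motion and acts as an additional mass. Without balance, the mass depends on which
constraints of the inner problem are active. We arrange for it to change in one
quadrant of each revolution, which feeds energy into the rotation.

The substitutions $u\mapsto\tau u$ and $y_1\mapsto\sqrt{\tau/\sigma_1}\,y_1$, with the
objective multiplied by $\tau$, reduce the theorem to $\tau=\sigma_1=1$. They replace
$s$ by $s\tau$ and $A_1$ by $\sqrt{\tau\sigma_1}A_1$, and they preserve $\|D\|$. So
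assume $\tau=\sigma_1=1$; then $s<1$. For $i\ge2$ take $A_i=0$ and $f_i(z)=z^2/2$ on
$\R$, so that these blocks decouple. Write $y=y_1\in\R$ and $p=p_1$, and let $\iota_k$
be the indicator of $1\in\mathbb S^k$. We use $|\cdot|$ for the Euclidean norm,
$[u]_i$ for coordinates and $e_i$ for the unit vectors of $\R^3$.

\begin{lemma}\label{lem:contract}
Let $\Omega$ be a nonempty closed convex subset of a Euclidean space. Let
$\lambda>0$, $\frac\lambda2I\preceq H\preceq\frac{3\lambda}2I$ and $sH\preceq I$, and
let $u_*$ minimize $\|u-\eta_*\|_H$ over $\Omega$. Apply ISTA or FISTA with step $s$
to $\phi(u)=\frac12\|u-\eta\|_H^2$ over $\Omega$. If $|u_0-u_*|\le\cN$ and
$|\eta-\eta_*|\le\cN/5$, then
\[
 |u_j-u_*|\le\rho\,\cN\quad\text{for all }j\ge1,\qquad
 \rho=\Big(\frac{8+s\lambda}{8+2s\lambda}\Big)^{1/2}<1 .
\]
\end{lemma}

\begin{proof}
For $u\in\Omega$, the optimality of $u_*$ and Young's inequality give
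\[
 \phi(u)-\phi(u_*)\ge\tfrac14\|u-u_*\|_H^2-\|\eta-\eta_*\|_H^2
 \ge\tfrac\lambda8\big(|u-u_*|^2-\tfrac12\cN^2\big).
\]
FISTA satisfies
\[
 2st_j^2\big(\phi(u_j)-\phi(u_*)\big)+|t_ju_j-(t_j-1)u_{j-1}-u_*|^2\le|u_0-u_*|^2 .
\]
This follows from \cite[Lemmas~2.3 and~4.1]{fista}, whose proofs apply to any
comparison point in $\Omega$. Now $u_j$ is the convex combination of
$t_ju_j-(t_j-1)u_{j-1}$ and $u_{j-1}$ with weights $1/t_j$ and $1-1/t_j$. Hence
\[
 |u_j-u_*|^2+2st_j\big(\phi(u_j)-\phi(u_*)\big)
 \le\max\{|u_0-u_*|^2,|u_{j-1}-u_*|^2\}.
\]
For ISTA this holds with $t_j=1$, by \cite[Lemma~2.3]{fista}. By induction on $j$,
\[
 (1+st_j\lambda/4)\,|u_j-u_*|^2\le(1+st_j\lambda/8)\,\cN^2,
\]
and $t_j\ge1$ gives the claim.
\end{proof}

\paragraph{The inner Hessian.}
For $\Omega=\R$ and $H=\lambda$, Lemma~\ref{lem:contract} gives
$|P_j(1-s\lambda)|\le\rho<1$ for all $j\ge1$. So the \emph{mass function}
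\[
 m(\lambda)=\frac{\lambda\,\Pi_a(1-s\lambda)}{1-\Pi_w(1-s\lambda)}
\]
is analytic on $(0,1/s)$. By Lemma~\ref{lem:affine} it is not affine on any interval.
Fix $\lambda\in(0,1/36)$ with $m''(\lambda)\ne0$, and then $\nu\in(0,\lambda/2)$ such
that
\[
 m_0:=m(\lambda)\ \ne\ m_1:=\tfrac12\big(m(\lambda+\nu)+m(\lambda-\nu)\big).
\]
With $B=\nabla$, set
\[
 H=\begin{pmatrix}\lambda&\nu&0\\ \nu&\lambda&0\\0&0&\lambda\end{pmatrix},\qquad
 \Gamma=(BB^*)^{-1}=\frac14\begin{pmatrix}3&2&1\\2&4&2\\1&2&3\end{pmatrix},\qquad
 W=H^{-1}-\Gamma .
\]
Then $\|\Gamma\|<2$, $W\succ0$ and $W_{23}=-1/2$.

\paragraph{The problem.}
Let $\be=\frac12(1,1,1,1)$. Every $x\in\R^4$ can be written as
$x=c\,\be+B^*\Gamma\xi$, with $c=\langle\be,x\rangle$ and $\xi=Bx$, and then
$|x|^2=c^2+\langle\Gamma\xi,\xi\rangle$. We use two small parameters with
$0<\epsilon\le\alpha^2<1$, and put $\omega=\epsilon^{3/2}$. Thus
$\epsilon^2\ll\omega\ll\epsilon$ as $\epsilon\to0$. Let
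$\varsigma=\mathrm{sign}(m_0-m_1)$ and
\[
 \ell=-\varsigma e_3,\quad \varphi=\alpha e_1+\epsilon We_3,\quad
 G=B^*\Gamma+\epsilon\,\be\ell^*,\quad J=(1-\epsilon^2)\be\be^*+GHG^* .
\]
We have $\langle Jx,x\rangle=(1-\epsilon^2)c^2+\|\Gamma\xi+\epsilon c\ell\|_H^2$. The
last term is at most $6\lambda\langle\Gamma\xi,\xi\rangle+3\lambda\epsilon^2c^2$, so
$0\prec J\prec I$. With $\hat x=-(3/\alpha)\be$ and $\hat u=(0,1,1)$, define
\begin{gather*}
 r(x)=\tfrac12\big\langle(J^{-1}-I)(x-\hat x),x-\hat x\big\rangle
      -\langle B^*\hat u,x\rangle,\qquad h=\|\cdot\|_1,\\
 A_1x=\omega c-\langle\varphi+\epsilon\omega\ell,\xi\rangle,\qquad
 f_1(z)=\tfrac1{2\epsilon^2}(z-A_1\hat x)^2 .
\end{gather*}
The triple $(\hat x,0,\hat u)$ is a KKT point. It is the only one, because $r$ and
$f^*$ are strongly convex and $B^*$ is injective. Moreover
$\|D\|=\|A_1\|^2/p\le C\alpha^2$. Here and below, constants $C$ do not depend on
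$\alpha$ or $\epsilon$.

From now on all variables are measured from the KKT point. The operator
$\prox_{sh^*}$ is then the projection onto the box $\mathcal B=[-1,1]\times[-2,0]^2$,
and $\mathsf x(u)=J(v-B^*u)$. Since $BG=I$ and $G^*A_1^*=-\varphi$, we find
$B\mathsf x(u)=H(\eta^k-u)$, where
\[
 \eta^k=\Gamma\xi^k+d^k,\qquad d^k=\epsilon c^k\ell+\bar y^k\varphi .
\]
So the inner solver is applied to $\frac12\|u-\eta^k\|_H^2$ over $\Omega=\mathcal B$,
and Algorithm~\ref{alg} becomes
\begin{equation}\label{system}
\begin{aligned}
 u^{k+1}&=\textstyle\sum_jw_ju_j,\qquad
 \xi^{k+1}=H\big(\eta^k-\sum_ja_ju_j\big),\\
 c^{k+1}&=(1-\epsilon^2)(c^k-\omega\bar y^k)+\epsilon\langle\ell,\xi^{k+1}\rangle,\\
 y^{k+1}&=y^k+\frac{\iota_k}{1+\epsilon^2}
 \big(\omega c^{k+1}-\langle\varphi+\epsilon\omega\ell,\xi^{k+1}\rangle
 -\epsilon^2y^k\big).
\end{aligned}
\end{equation}
We also consider this system with $\Omega$ equal to the cone
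$\mathcal K=\R\times(-\infty,0]^2$. The system is then positively homogeneous.

\paragraph{Fast and slow variables.}
For either set $\Omega$ and each $d\in\R^3$, there is a unique pair
$(\xi_*(d),u_*(d))$ such that
\begin{equation}\label{equil}
 d=u_*+W\xi_*,\qquad u_*\in\Omega,\qquad
 \xi_*\text{ is normal to $\Omega$ at }u_* .
\end{equation}
Indeed, $u_*$ is the projection of $d$ onto $\Omega$ in the metric $W^{-1}$. The pair
is Lipschitz in $d$ and vanishes at $d=0$. Let
\[
 \cN(\xi,u;d)=\max\{10|\xi-\xi_*(d)|,\ |u-u_*(d)|\}.
\]
The point $\eta_*=\Gamma\xi_*+d$ satisfies $H(\eta_*-u_*)=\xi_*$. Therefore
Lemma~\ref{lem:contract} applies with $d=d^k$ and $\cN=\cN(\xi^k,u^k;d^k)$. It also
gives $10|\xi^{k+1}-\xi_*|\le18\lambda\cN\le\rho\cN$. Thus, for every value of
$(a,w)$ and every $j\ge1$,
\begin{equation}\label{fast}
 \max\big\{\cN(\xi^{k+1},u^{k+1};d^k),\ |u_j-u_*(d^k)|\big\}
 \le\rho\,\cN(\xi^k,u^k;d^k).
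\end{equation}
Let $\tilde d^k=\epsilon c^k\ell+y^k\varphi$ and
$(\xi_*^k,u_*^k)=(\xi_*,u_*)(\tilde d^k)$. Define the amplitude and the lag by
\[
 \cA_k=|(c^k,y^k)|,\qquad Z_k=\cN(\xi^k,u^k;\tilde d^k)+|y^k-y^{k-1}| .
\]
Call a state \emph{admissible} if $\cA_k>0$ and $Z_k\le\alpha\cA_k$. The theorem
follows from two propositions.

\begin{proposition}\label{prop:invariant}
There is a constant $C_0$ such that the following holds for all small $\alpha$ and
all realizations. For both choices of $\Omega$, an admissible state is followed by
admissible states. For $\Omega=\mathcal K$, the stronger bound
$Z_k\le C_0\omega\cA_k$ is also preserved, and it is reached from any admissible state
within a deterministic number of iterations. While it holds,
$|(c^{k+1}-c^k,y^{k+1}-y^k)|\le C\omega\cA_k$.
\end{proposition}

\begin{proposition}\label{prop:growth}
Let $\Omega=\mathcal K$. If $\alpha$ is small enough, and $\epsilon$ is small enough
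depending on $\alpha$, then $\cA_k\to\infty$ a.s.\ from every admissible state.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Starting from zero in the original variables means $c^0=3/\alpha$, $\xi^0=0$, $y^0=0$
and $u^0=-\hat u$. Then $Z_0\le\sqrt2+C\epsilon/\alpha<3=\alpha\cA_0$ for small
$\epsilon$. So all nearby initial states are admissible, and so are all their
successors.

Almost surely, block $1$ is selected infinitely often. Consider such a realization
for which $x^k$ converges. Each update of $y$ is a fixed contraction with a convergent
input, so $y^k\to\epsilon^{-2}A_1\lim x^k$. Hence $d^k$ has a limit $d^\infty$.
By~\eqref{fast}, $\xi^k\to\xi_*(d^\infty)$, and the inner iterates tend to
$u_*(d^\infty)$ uniformly in $j$. Passing to the limit in
$x^{k+1}=J(v-B^*\sum_ja_ju_j)$ shows that the limit is a KKT point, so it is zero.

Consequently, from some index $k_0$ on, every projection has its argument in the unit
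ball. There the projections onto $\mathcal B$ and $\mathcal K$ agree. The trajectory
then coincides with that of the cone system started from the admissible state at time
$k_0$ and driven by the same draws. For each fixed $k_0$, that trajectory is a.s.\
unbounded by Proposition~\ref{prop:growth}. A union over $k_0$ shows that convergence
has probability zero.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:descent}, \ref{prop:invariant}
and~\ref{prop:growth}}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Translate the KKT point to the origin and add the corresponding linear terms to
$r,f^*,h^*$. This leaves the algorithm unchanged, and now $\nabla r(x)=Rx$,
$0\in\partial f^*(0)$ and $0\in\partial h^*(0)$. Put
\[
 \Phi_j=\tfrac\kappa\tau\|x_j\|^2+\|u_j\|_M^2,\qquad
 \psi(x)=(\tfrac1\tau+2\mu)\|x\|^2+2\langle Ax,y^k\rangle .
\]
Pair the two relations in~\eqref{implicit} with $2x_j$ and $2u_j$, and use the
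monotonicity of $\partial h^*$. The terms $\langle Bx_j,u_j\rangle$ cancel, leaving
\begin{equation}\label{onestep}
 \psi(x_j)+\delta_j^k\le\tfrac1\tau\|\tilde x^k\|^2+\Phi_{j-1}-\Phi_j .
\end{equation}
Balance means that $\bar a_1=q$ and $\bar a_j-\bar a_{j+1}=q\bar w_j$. Summation by
parts gives
\[
 \sum_{j\le L}\bar a_j(\Phi_{j-1}-\Phi_j)
 =q\Phi_0-q\sum_{j\le L}\bar w_j\Phi_j-\bar a_{L+1}\Phi_L .
\]
Multiply \eqref{onestep} by $\bar a_j$, sum, drop $-\bar a_{L+1}\Phi_L$ and let
$L\to\infty$. Since $\psi$ is bounded below, all the series converge. The weights are
independent of the inner sequence, so convexity yields
\begin{equation}\label{primal}
 \E_k\Big(\psi(x^{k+1})+\tfrac{q\kappa}\tau\|x^{k+1}\|^2+q\|u^{k+1}\|_M^2\Big)
 +\sum_j\bar a_j\delta_j^k
 \le\tfrac1\tau\|\tilde x^k\|^2+\tfrac{q\kappa}\tau\|x^k\|^2+q\|u^k\|_M^2 .
\end{equation}
Here we used $a=w$ when $\kappa>0$. In particular $\E_k\|x^{k+1}\|^2<\infty$.

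The rest adapts the estimates of~\cite{spdhg}. Write $\tilde y=\tilde y^{k+1}$. Strong
monotonicity of $\partial f_i^*$ gives
\[
 (\sigma_i^{-1}+2\mu_i)\|\tilde y_i\|^2+\sigma_i^{-1}\|\tilde y_i-y_i^k\|^2
 \le\sigma_i^{-1}\|y_i^k\|^2+2\langle A_ix^{k+1},\tilde y_i\rangle .
\]
Add $(p_i^{-1}-1)(\sigma_i^{-1}+2\mu_i)\|y_i^k\|^2$ to both sides and sum over $i$.
Let $\E'$ denote expectation over $\mathbb S^k$ alone. By the last condition
in~\eqref{theta},
\begin{equation}\label{dual}
 \E'\|y^{k+1}\|_{\mathbf Y}^2+\|\tilde y-y^k\|_{S^{-1}}^2
 \le\theta\|y^k\|_{\mathbf Y}^2+2\langle Ax^{k+1},\tilde y\rangle .
\end{equation}
Since $\zeta^{k+1}=A_{\mathbb S^k}^*Q(\tilde y-y^k)$, we have
\begin{equation}\label{zeta}
 \E'\zeta^{k+1}=A^*(\tilde y-y^k),\qquad
 \tau\,\E'\|\zeta^{k+1}\|^2\le\|D\|\,\|\tilde y-y^k\|_{S^{-1}}^2 .
\end{equation}
Finally,
\[
 \theta^{-1}V_{k+1}=\frac{1+q\kappa}{\theta\tau}\|x^{k+1}\|^2
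 -2\langle x^{k+1},\zeta^{k+1}\rangle+\theta\tau\|\zeta^{k+1}\|^2
 +\|y^{k+1}\|_{\mathbf Y}^2,
\]
and by~\eqref{theta} the first coefficient is at most $(1+q\kappa)/\tau+2\mu$. Adding
\eqref{primal} to the conditional expectation of~\eqref{dual} and
using~\eqref{zeta} gives~\eqref{descent}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:invariant}]
We have $|d^k-\tilde d^k|\le C\alpha Z_k$, and $\cN$ is Lipschitz in $d$. So
\eqref{fast} gives
\begin{equation}\label{lag}
\begin{gathered}
 \cN(\xi^{k+1},u^{k+1};\tilde d^k)\le(\rho+C\alpha)Z_k,\\
 |\xi^{k+1}-\xi_*^k|+|H(\eta^k-u_*^k)-\xi_*^k|+\sup_{j\ge0}|u_j-u_*^k|\le CZ_k .
\end{gathered}
\end{equation}
Let $\Delta_k=|(c^{k+1}-c^k,y^{k+1}-y^k)|$. From~\eqref{system} and~\eqref{lag},
\[
 \Delta_k\le C\big(\alpha Z_k+\omega\cA_k+\alpha|[\xi_*^k]_1|+\epsilon|\xi_*^k|\big).
\]
For the box, $|\xi_*^k|\le C|\tilde d^k|\le C\alpha\cA_k$. For the cone,
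$[\xi_*]_1=0$ and $\xi_*(\alpha ye_1)=0$, so $|\xi_*^k|\le C\epsilon\cA_k$. Put
$\gamma=\alpha^2$ for the box and $\gamma=\omega\le\alpha^2$ for the cone. Since
$Z_{k+1}\le(\rho+C\alpha)Z_k+C\Delta_k$, we obtain
\[
 \Delta_k\le C(\alpha Z_k+\gamma\cA_k),\qquad
 Z_{k+1}\le(\rho+C\alpha)Z_k+C\gamma\cA_k .
\]
At an admissible state, the first bound gives $\cA_{k+1}\ge(1-C\alpha^2)\cA_k$. For
small $\alpha$ it follows that $\cA_{k+1}>0$ and
\[
 \frac{Z_{k+1}}{\cA_{k+1}}\le\frac{1+\rho}2\,\frac{Z_k}{\cA_k}+C_1\gamma ,
\]
with $C_1$ independent of $\alpha$ and $\epsilon$. All assertions follow with
$C_0=4C_1/(1-\rho)$, once $C_0\alpha\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
By Proposition~\ref{prop:invariant} and homogeneity, we may assume that $\cA_0=1$ and
that $Z_k\le C_0\omega\cA_k$ for all $k$. We study the indices
$k\le k_T=\lfloor T/\omega\rfloor$ as $\epsilon\to0$, for a fixed $T$ to be chosen in
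Step~4. For these indices,
\begin{equation}\label{apriori}
 |\log\cA_k|\le CT,\qquad |[\xi^{k+1}]_1|\le C\omega\cA_k .
\end{equation}
Terms $O(\cdot)$ may depend on $T$, but they are uniform in the initial state and the
realization. By~\eqref{lag}, $\xi^{k+1}=O(\epsilon)$ and
$u^k=\alpha y^ke_1+O(\epsilon)$. Since $\iota_k$ is independent of $(a,w)$,
system~\eqref{system} gives
\begin{equation}\label{slow}
 c^{k+1}-c^k=-\omega y^k+O(\epsilon^2),\qquad
 \E_k(y^{k+1}-y^k)=p\big(\omega c^k-\alpha\E_k[\xi^{k+1}]_1\big)+O(\epsilon^2).
\end{equation}

\emph{Step 1: active sets.}
Let $W'$ be the principal submatrix of $W$ on the coordinates $2,3$, and let primes
denote restriction to these coordinates. For $d=\tilde d^k$, \eqref{equil} reduces to
the complementarity problem
\[
 \epsilon\big(\varsigma c\,(-e_3)+y\,W'e_3\big)=u_*'+W'\xi_*',\qquad
 u_*'\le0\le\xi_*',\qquad\langle u_*',\xi_*'\rangle=0 .
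\]
Its left-hand side is an invertible linear function of $(c,y)$, because
$W_{23}\ne0$. The four rays spanned by $-e_2,-e_3,W'e_2,W'e_3$ therefore divide the
$(c,y)$-plane into four open sectors, which do not depend on $\epsilon$. Each sector
has its own set $F\ni1$ of free coordinates. On a compact subset of the sector, there
is $\delta>0$ independent of $\epsilon$ such that
\[
 [u_*]_i\le-\delta\epsilon\quad(i\in F\setminus\{1\}),\qquad
 [\xi_*]_i\ge\delta\epsilon\quad(i\notin F).
\]
The two sectors with $2\in F$ correspond to the cones spanned by $\{-e_2,-e_3\}$ and
by $\{-e_2,W'e_3\}$. Since $-e_2=2W'e_3+2W_{33}(-e_3)$, their union is the cone
spanned by $\{-e_3,W'e_3\}$. Hence, off the four rays, $2\in F$ exactly in the
quadrant
\[
 \mathcal Q=\{(c,y):\varsigma c>0,\ y>0\}.
\]

\emph{Step 2: the mean response in a sector.}
Suppose that $(c^{k-1},y^{k-1})$ and $(c^k,y^k)$ lie in a fixed compact subset of one
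sector. By~\eqref{lag}, every projection in iteration $k$ has the argument
$u_*^k+s\xi_*^k+O(\omega)$. Since $\omega\ll\epsilon$, for small $\epsilon$ it sets
the coordinates outside $F$ to zero and leaves the others unchanged. The same holds in
iteration $k-1$, so $u_0=u^k$ also vanishes outside $F$. The inner loop is therefore
linear. With the principal submatrix $H_F$ and $\mathsf g=[H(\eta^k-u^k)]_F$,
\[
 [H(\eta^k-u_j)]_F=P_j(I-sH_F)\,\mathsf g,\qquad
 H_F[u_j-u^k]_F=\big(I-P_j(I-sH_F)\big)\mathsf g .
\]
Average the first identity with $\bar a$ and the second with $\bar w$. Eliminating
$\mathsf g$ gives
\begin{equation}\label{mass}
 \E_k[\xi^{k+1}]_F=m(H_F)\,\E_k[u^{k+1}-u^k]_F .
\end{equation}
The $(1,1)$ entry of $m(H_F)$ is $m_1$ if $2\in F$, and $m_0$ otherwise.

\emph{Step 3: the limit equation.}
Consider the three martingales with increments
\[
 [\xi^{k+1}]_1-\E_k[\xi^{k+1}]_1,\qquad u^{k+1}-\E_ku^{k+1},\qquad
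 y^{k+1}-\E_ky^{k+1}.
\]
All these increments are $O(\omega)$. Let $\mathcal G$ be the event that the three
martingales stay below $\omega^{1/4}$ in norm up to time $k_T$. By Doob's inequality,
$\Prob(\mathcal G)\ge1-O(\omega^{1/2})$.

Take any sequence $\epsilon\to0$, any corresponding initial states, and any
realizations in $\mathcal G$. Interpolate $(c^k,y^k)$ linearly at the times
$t=k\omega$. These paths are uniformly Lipschitz, so a subsequence converges uniformly
on $[0,T]$ to a Lipschitz path $(c,y)$. By~\eqref{apriori} this path avoids the
origin. Summing~\eqref{slow}, and using~\eqref{apriori} and $\epsilon^2/\omega\to0$,
we get
\[
 \dot c=-y,\qquad|\dot y-pc|\le C\alpha|(c,y)|\quad\text{almost everywhere},
\]
with $C$ independent of $T$. For small $\alpha$, the polar angle of $(c,y)$ therefore
increases at a rate in $[p/2,2]$. In particular the path meets the four rays only at
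isolated times.

Let $[t',t'']$ be an interval on which the path stays inside one sector.
Sum~\eqref{mass} over the corresponding indices. The definition of $\mathcal G$ and
$u^k=\alpha y^ke_1+O(\epsilon)$ give
\[
 \sum_k\E_k[\xi^{k+1}]_1\to\alpha\,m(H_F)_{11}\big(y(t'')-y(t')\big).
\]
Put $\bar m_i=p^{-1}+\alpha^2m_i$, which is positive for small $\alpha$. Then
\eqref{slow} shows that the continuous path $(c,y)$ satisfies, except at isolated
times,
\begin{equation}\label{ode}
 \dot c=-y,\qquad
 \dot y=\begin{cases}c/\bar m_1&\text{in }\mathcal Q,\\
                     c/\bar m_0&\text{outside }\mathcal Q.\end{cases}
\end{equation}

\emph{Step 4: growth.}
In each quadrant, $c^2+\bar m_iy^2$ is conserved for the relevant $i$. Follow one
revolution from the positive $c$-axis. If $\varsigma=1$, then $\mathcal Q$ is the
first quadrant and $c$ is multiplied by $(\bar m_0/\bar m_1)^{1/2}$. If
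$\varsigma=-1$, then $\mathcal Q$ is the second quadrant and the factor is
$(\bar m_1/\bar m_0)^{1/2}$. By the choice of $\varsigma$, the factor exceeds $1$ in
both cases. So, with $\alpha$ fixed, we can choose $T$ such that every rotating
solution of~\eqref{ode} that starts on the unit circle has norm at least $e^2$ at
time $T$.

For all sufficiently small $\epsilon$, it follows that $\cA_{k_T}\ge e$ on
$\mathcal G$, uniformly in the initial state. Otherwise Step~3 would produce a limit
path contradicting the choice of $T$. Together with~\eqref{apriori}, this gives
$\E\log\cA_{k_T}\ge1/2$ for small $\epsilon$.

By the Markov property and homogeneity, the increments of $\log\cA_k$ over successive
blocks of $k_T$ iterations are bounded and have conditional mean at least $1/2$. The
strong law for bounded martingale differences, with~\eqref{apriori} inside each block,
gives $\cA_k\to\infty$ a.s.
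\end{proof}

\section{Step size and stopping parameters}\label{sec:step}

\subsection{The general convex case}

Theorem~\ref{thm:main} places no new restriction on $\tau$ and $\sigma_i$. The step
sizes given in~\cite{gde} for serial, $b$-serial and $b$-nice sampling remain valid
for ISTA with every balanced rule. In particular, the mean number $1/q$ of inner steps
can be chosen on grounds of cost alone.

\subsection{The strongly convex case}

Let $\mu,\mu_i>0$ and $B\ne0$, and let $\theta\in(0,1)$ satisfy
\begin{equation}\label{theta2}
 \theta\|D\|\le1,\qquad\theta=\frac1{1+\mu\tau},\qquad
 \theta\ge\max_i\Big(1-\frac{2\mu_i\sigma_ip_i}{1+2\mu_i\sigma_i}\Big).
\end{equation}
These correspond to the conditions for the rate $\theta^k$ of exact SPDHG
\cite[Theorem~2]{gde}, with $\mu$ replaced by $\mu/2$. Requiring equality in the
middle condition costs nothing, because $\tau$ can be decreased until it holds.

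Given numbers $\pi_k>0$, use in iteration $k$ the inertial solver and the geometric
last-iterate rule with
\begin{equation}\label{params}
 q_k=\min\{1,\pi_k\},\qquad\kappa_k=\frac1{q_k},\qquad
 s_k=\frac{q_k}{\tau\|B\|^2\pi_k^2}.
\end{equation}

\begin{theorem}[Linear rate and inner cost]\label{thm:rate}
Let Assumption~\ref{assu} hold, with $R\succeq\mu I$ and $\mu_i$-strongly convex
$f_i^*$, and use the parameters \eqref{theta2} and~\eqref{params}. Let $E,\Lambda>0$
satisfy
\[
 E^2\ge2\|x^0-\hat x\|^2+\tau\|y^0-\hat y\|_{\mathbf Y}^2,\qquad
 \Lambda\ge\|u^0-\hat u\| .
\]
\begin{enumerate}
\item[(i)] If $\pi_k=\theta^{k/2}E/(\tau\|B\|\Lambda)$, then
$\E\|x^k-\hat x\|^2\le2E^2\theta^k$. Let $N$ be the first index at which this bound is
at most $\varepsilon^2$. The expected total number of inner steps in the first $N$
iterations is at most
\begin{equation}\label{cost}
 N+\frac{2\sqrt2}{\theta}\,\frac{\|B\|\Lambda}{\mu\varepsilon}.
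\end{equation}
\item[(ii)] If $\pi_k=q\in(0,1]$ for all $k$, then
$\sum_k\E\|x^k-\hat x\|^2<\infty$. If in addition $\mathrm{dom}\,h^*$ contains $u^0$
and has diameter at most $\Lambda$, then
\[
 \E\|x^k-\hat x\|^2\le E^2\theta^k+(q\tau\|B\|\Lambda)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We have $s_k\tau\|B\|^2\le1/q_k\le1+\kappa_k$ and $q_k\kappa_k=1$. So
Proposition~\ref{prop:descent} applies in every iteration with the same definition of
$V_k$. Moreover $\|x^k-\hat x\|^2\le\tau V_k$ and $\tau V_0\le E^2$. The operator
$M_k$ of iteration $k$ satisfies
\[
 q_kM_k=\tau\pi_k^2\Big[\|B\|^2I-\frac{q_k^2}{\pi_k^2}
 B\big((1+q_k)I+q_k\tau R\big)^{-1}B^*\Big].
\]

(i) As $\pi_k$ decreases, $q_k$ does not increase and $q_k/\pi_k$ does not decrease.
So the bracket does not increase, and $q_{k+1}M_{k+1}\preceq\theta q_kM_k$.
By~\eqref{descent}, $\Psi_k=V_k+q_k\|u^k-\hat u\|_{M_k}^2$ satisfies
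$\E\Psi_{k+1}\le\theta\,\E\Psi_k$. Since
$\tau\Psi_0\le E^2+(\tau\pi_0\|B\|\Lambda)^2=2E^2$, the rate follows.

For the cost we may assume $N\ge1$. The minimality of $N$ gives
$\pi_{N-1}>\varepsilon/(\sqrt2\,\tau\|B\|\Lambda)$. Hence
\[
 \sum_{k<N}\frac1{q_k}\le N+\frac1{\pi_{N-1}(1-\sqrt\theta)}
 \le N+\frac{2\sqrt2\,\tau\|B\|\Lambda}{(1-\theta)\varepsilon},
\]
and $1-\theta=\theta\mu\tau$ gives~\eqref{cost}.

(ii) Summing~\eqref{descent} gives $(\theta^{-1}-1)\sum_{k\ge1}\E V_k\le\Psi_0$. Under
the additional hypothesis, $O_k=q\|u^k-\hat u\|_M^2$ is at most
$\bar O=\tau q^2\|B\|^2\Lambda^2$. Then \eqref{descent} yields
\[
 \E(V_{k+1}+\theta O_{k+1})\le\theta\,\E(V_k+\theta O_k)+\theta(1-\theta)\bar O,
\]
and by induction $\E V_k\le\theta^kV_0+\theta\bar O$.
\end{proof}

Condition~\eqref{theta2} implies $1-\theta\le\min_ip_i$. So $\theta\ge1/2$ as soon as
some $p_i\le1/2$, and also whenever $\mu\tau\le1$. The second term in~\eqref{cost} is
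then at most $6\|B\|\Lambda/(\mu\varepsilon)$, which involves neither $n$ nor the
sampling.

The order of this term is needed even when there is no data term, as is known from
Ouyang and Xu~\cite{ox}. Here is a short example. On $\R^{2L}$, let
$r=\frac\mu2|\cdot|^2$, let $h$ be the indicator of $\{e_1\}$, and let
$[Bx]_1=[x]_1$ and $[Bx]_i=[x]_i-[x]_{i-1}$ for $i\ge2$. Then $\hat x=(1,\dots,1)$,
$\|B\|\le2$ and $|\hat u|\le\mu(2L)^{3/2}$. Consider a method that starts from zero
and uses only linear combinations, $B$, $B^*$ and the proximity operators of $r$ and
$h^*$. After $L$ products with $B^*$, its primal iterate is supported on the first $L$
coordinates. Its error is thus at least $\sqrt L\ge\|B\|\,|\hat u|/(6\mu L)$.

\section{Parallel MRI reconstruction}\label{sec:mri}

We apply Theorem~\ref{thm:rate} to the model used in~\cite{gde},
\[
 \min_x\ \sum_{i=1}^n\tfrac12\|A_ix-b_i\|^2+\lambda_1\|\nabla x\|_1
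 +\tfrac{\lambda_2}2\|x\|^2,
\]
with $\lambda_1,\lambda_2>0$, $n\ge2$ nonzero coil operators and isotropic TV on a
planar grid of $d$ pixels. Here $\mu=\lambda_2$, $\mu_i=1$ and $\|\nabla\|^2\le8$. The
operator $\prox_{sh^*}$ is the pixelwise projection $\mathrm{proj}$ onto balls of
radius $\lambda_1$. One inner step reads
\[
 u\leftarrow\mathrm{proj}\Big(u+s\nabla\,
 \frac{v+\kappa x-\tau\nabla^*u}{1+\kappa+\tau\lambda_2}\Big),\qquad
 x\leftarrow\frac{v+\kappa x-\tau\nabla^*u}{1+\kappa+\tau\lambda_2},
\]
after which the loop stops with probability $q$. If $\nabla^*u$ is stored, this takes
one gradient, one divergence and one projection, just as a FISTA step does.

\subsection{Total cost under optimal sampling}

Take serial sampling with the optimal parameters of~\cite{spdhg}, computed for
$\lambda_2/2$. With $\alpha_i=1+2\|A_i\|^2/\lambda_2$ and
$\Sigma=n+\sum_i\sqrt{\alpha_i}$, these are
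\[
 p_i=\frac{1+\sqrt{\alpha_i}}\Sigma,\qquad\sigma_i=\frac1{\sqrt{\alpha_i}-1},\qquad
 \tau=\frac2{\lambda_2(\Sigma-2)},\qquad\theta=1-\frac2\Sigma\ge\frac12 .
\]
Since $\|D\|=\max_i\tau\sigma_i\|A_i\|^2/p_i$, all three conditions
in~\eqref{theta2} hold with equality. For $u^0=0$ we may take
$\Lambda=\lambda_1\sqrt d$. By Theorem~\ref{thm:rate}(i), a root mean square error
$\varepsilon\le E$ is reached with
\[
 N\le\Big\lceil\frac\Sigma2\log\frac{2E^2}{\varepsilon^2}\Big\rceil
 \ \text{ coil updates and at most }\
 N+\frac{16\lambda_1\sqrt d}{\lambda_2\,\varepsilon}
 \ \text{ TV steps in expectation.}
\]
The factor $\Sigma$ is at most $\sqrt2$ times its counterpart for exact SPDHG.

\subsection{A fixed budget per epoch}

In~\cite{gde}, samplings are compared at an equal number of inner steps per epoch.
Theorem~\ref{thm:rate}(ii) supports this normalization for the solver above. Consider
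uniform $b$-serial or $b$-nice sampling, so that $p_i=b/n$ and an epoch has $n/b$
iterations. A mean budget of $L\ge n/b$ inner steps per epoch corresponds to
$q=n/(bL)$. Since $\theta\lambda_2\tau=1-\theta\le b/n$, we have
$q\tau\le1/(\theta\lambda_2L)$. For $u^0=0$ this gives
\[
 \E\|x^k-\hat x\|^2\le E^2\theta^k+\frac{32\lambda_1^2d}{\theta^2\lambda_2^2L^2}.
\]
For all $b\le n/2$, the bound thus decreases at the rate $\theta$ of the chosen
sampling to a level of order $L^{-2}$ that does not depend on $b$. The error itself
does not stall at that level, because it is summable.

\section{Conclusions and Discussion}

For ISTA with i.i.d., non-adaptive inner rules, the balance
condition~\eqref{balance} decides whether SPDHG converges on all problems, whatever
the sampling. Among last-iterate rules it singles out geometric stopping. No fixed
number $K\ge2$ of ISTA or FISTA steps is safe for all problems when the last iterate
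is returned. For strongly convex problems with smooth data terms, geometric stopping
with inertia preserves the gain from sampling, at the price of one inner step per
iteration and an additional cost of the order of one denoising problem.

The results have limits. The counterexamples are ill-conditioned, depend on the inner
rule, and use a Hessian $R$ that is not a multiple of the identity. They show that no
general theorem covers the usual warm-started FISTA loop, but they do not show that it
fails in the experiments of~\cite{gde}, or for $R=\lambda_2I$. For FISTA we have
excluded bounded and geometric last-iterate rules without classifying the others.
Rules that adapt to the iterates are outside our framework, and we have not tested the
inertial solver numerically.

\end{document}
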